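# Quenches from Gaussian states: semidefinite relaxations converge for the Bose–Hubbard and lattice φ⁴ models, but can fail for the sextic oscillator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Local averages in a quenched spin system are the limit of a hierarchy of semidefinite programs (SDPs). The proof of this fact needs bounded operators. The hierarchy also makes sense for bosons, and we study whether it still converges. We prove that it does for the Bose–Hubbard and lattice φ⁴ models, at every time and directly in the thermodynamic limit, in any dimension. The initial state must be translation-invariant, with an exponential tail for the number of bosons on a site; every translation-invariant Gaussian state qualifies. The corresponding statement for sextic potentials is false. If a sufficiently hot thermal state of a harmonic oscillator evolves under $p^2+x^6$, the upper and lower bounds on $\langle x^2\rangle$ stay a positive distance apart at all levels. Finally, we show that one extra bounded variable per mode restores convergence for harmonically coupled oscillators with a confining polynomial potential of any degree, and for all translation-invariant initial states with finite moments.

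## I. Introduction

Non-commutative polynomial optimization bounds the average of an operator using only positivity and algebraic relations [1]. Araújo, Garner and Navascués [2], building on ideas from classical optimal control [3], added differential equations to the allowed constraints. They proved that the resulting SDP hierarchy is complete when the problem is Archimedean, meaning that the constraints force all operators to be bounded. As an application, they obtained converging upper and lower bounds on the local observables of a quenched spin system, finite or infinite.

This leaves out cold bosons in optical lattices, anharmonic crystals and scalar field theories. Their SDPs are easy to write down, and Lawrence, McPeak and Neill [4] have solved closely related ones for the anharmonic oscillator, as a real-time version of the quantum-mechanical bootstrap. Whether bootstrap bounds become tight is a recognized question [5], and there are reasons for doubt. For bosonic ground state energies, the standard hierarchy stops improving after its first level [6]. Recent work treats the convergence of the eigenstate bootstrap [7] and the tightness of the stationary one [8]. We know of no earlier theorem that settles convergence for the real-time dynamics of the models above.

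We show that the answer depends on the degree of the potential. For translation-invariant Gaussian initial states, the hierarchy is complete for the Bose–Hubbard and lattice φ⁴ models in any dimension. For a single sextic oscillator in a hot enough Gaussian state, it is not. In that example the dynamics are well defined, all moments stay finite, and the initial state is determined by its moments. Nevertheless, the equations of motion of the moments have a second solution, which at each instant comes from a genuine density matrix. We also repair the hierarchy by adding the resolvent of each number operator as a variable.

Several ingredients come from earlier work. Our moment estimates adapt the analytic domination technique of Nelson and Goodman [9, 10]. Infinite anharmonic lattices have been studied classically [11] and, for bounded anharmonicities, quantum mechanically [12]. Combining a cutoff on the boson number with a Lieb–Robinson bound is an established way to control Bose–Hubbard dynamics [13, 14]. Those works start from physical states, while we must first prove that the functionals produced by the SDPs are physical. The counterexample uses an observation of Aharonov, Pendleton and Petersen [15]: polynomials cannot detect the relative phase of two wave packets with disjoint supports. It also uses the fast recurrence of high-energy orbits, which underlies Yajima's theorem on the roughness of superquadratic propagators [16]. The repair is in the spirit of the denominators in Schmüdgen's Positivstellensatz for the Weyl algebra [17].

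Section II defines the problem. Section III presents the hierarchy and the completeness theorem. Section IV gives the counterexample, Section V the repair, and Section VI our conclusions. The proofs are in the appendices.

## II. Bosonic quenches as differential problems

Place $\nu$ modes on each site of $\mathbb Z^d$. We allow $d=0$, which describes a finite system. Each mode has a position and a momentum with $[x,p]=i$, an annihilation operator $a=(x+ip)/\sqrt2$, and a number operator $N=a^\dagger a$. We write $N_\Lambda$ for the total boson number on a finite set of sites $\Lambda$. Let $\mathbb W$ be the $*$-algebra of polynomials in all positions and momenta, and let $\mathbb T_j$ be the translation by $j$.

**Definition 1.** Let $g_1,\dots,g_m$ be real polynomials in the positions $x_1,\dots,x_\nu$ of site $0$. Suppose that their span is closed under partial derivatives and contains $1,x_1,\dots,x_\nu$. Put
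$$V=\sum_a g_a^2,\qquad K=\sum_\mu p_\mu^2+V .$$
A Hamiltonian is **admissible** if it has the form
$$H=\sum_{j\in\mathbb Z^d}\Phi_j,\qquad \Phi_j=\mathbb T_j\big(F(K)+Q\big).\tag{1}$$
Here $F$ is a real polynomial, and $Q$ is a Hermitian polynomial of degree at most two in the positions of finitely many sites. If $\deg V=2$, then $Q$ may also contain momenta.

The definition covers the following systems.

1. *The Bose–Hubbard model*, repulsive or attractive. Take $K=p^2+x^2+1=2N+2$, put the interaction in $F$ and the hopping in $Q$.
2. *Lattice φ⁴ theory*, with any mass term. Take $V=\lambda x^4+x^2+1$ with $\lambda>0$ and $F(K)=K$, and put the remaining terms in $Q$.
3. *Finite systems* whose potential is a sum of squares of quadratic polynomials, plus any quadratic polynomial. Flat directions are allowed, as in bosonic matrix quantum mechanics.
4. *Harmonically coupled oscillators* with one mode per site and any confining polynomial potential $U$, of degree $2m$. Indeed, $U+C-\epsilon\sum_{k\le m}x^{2k}$ is non-negative, hence a sum of squares, for suitable $C,\epsilon>0$.

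Throughout, the initial state $\psi$ is a consistent, translation-invariant family of local density matrices, all of whose moments are finite. Given a Hermitian $O\in\mathbb W$ and a time $\tau>0$, we wish to compute
$$\langle O\rangle_\tau:=\lim_{\Lambda\uparrow\mathbb Z^d}\psi\big(e^{i\tau H_\Lambda}Oe^{-i\tau H_\Lambda}\big),\tag{2}$$
where $H_\Lambda$ is the sum of the $\Phi_j$ supported in $\Lambda$. Appendix B shows that $H_\Lambda$ is essentially self-adjoint and that the limit exists. In the language of [2], this is a Markovian differential problem which is not Archimedean.

## III. A hierarchy of SDP relaxations

We follow the construction of [2]. Let $\mathbb W_k$ be the polynomials of degree at most $k$ supported in $[-k,k]^d$. Define $\mathbb P_k$ in the same way, with an extra Hermitian variable $t$ that commutes with everything. The unknowns at level $k$ are a linear functional $b$ on $\operatorname{span}(\mathbb W_k^\dagger\mathbb W_k)$ and a linear functional $\omega$ on $\operatorname{span}(\mathbb P_k^\dagger\mathbb P_k)$. They stand for the final state and for the state integrated over time. We define
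$$\begin{aligned}
l_k:=\inf\ & b(O)\\
\text{such that }\ & b(f^\dagger f)\ge0,\quad \omega(h^\dagger h)\ge0,\quad \omega\big(h^\dagger t(\tau-t)h\big)\ge0,\\
& b(\mathbb T_jf)=b(f),\quad \omega(\mathbb T_jh)=\omega(h),\\
& \omega\big(\partial_th+i[H,h]\big)=b(h|_{t=\tau})-\psi(h|_{t=0}).
\end{aligned}\tag{3}$$
Each constraint is imposed for all $f\in\mathbb W$, $h\in\mathbb W[t]$ and $j\in\mathbb Z^d$ for which it is defined. This is an SDP. Replacing the infimum by a supremum defines $u_k$. The sequence $l_k$ is non-decreasing and $u_k$ is non-increasing.

To describe their limits we need one more notion.

**Definition 2.** A **trajectory** is a family $(\omega_t)_{t\in[0,\tau]}$ of linear functionals on $\mathbb W$ such that, for every $f\in\mathbb W$, the function $t\mapsto\omega_t(f)$ is continuous and
$$\omega_t(f^\dagger f)\ge0,\qquad \omega_t(f)=\psi(f)+\int_0^t\omega_s\big(i[H,f]\big)\,ds .\tag{4}$$

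The functionals $\omega_t$ are not assumed to come from density matrices.

**Proposition 1.** *Let $H$ be admissible. Then $l_k$ and $u_k$ are finite for large $k$. They converge to the minimum and the maximum of $\omega_\tau(O)$ over translation-invariant trajectories.*

Completeness is therefore a question of uniqueness for the positive solutions of (4). Our first main result gives a sufficient condition that involves only one site of the initial state.

**Theorem 2.** *Let $H$ be admissible, and suppose that, for some $C$,*
$$\psi(K^n)\le(Cn)^{2n}\qquad\text{for all }n\ge1.\tag{5}$$
*Then $\lim_k l_k=\lim_k u_k=\langle O\rangle_\tau$ for every Hermitian $O\in\mathbb W$ and every $\tau>0$.*

The proofs are in Appendix B. The idea is that (5) propagates in time as a consequence of (4) and translation invariance. This forces each $\omega_t$ to be a physical state obeying the von Neumann equation, and a light-cone argument then shows that there is only one such evolution.

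**Corollary 3.** *Let $H$ be admissible with $\deg V\le4$, and suppose that $\psi(e^{\epsilon N_{\{0\}}})<\infty$ for some $\epsilon>0$. Then the hierarchy is complete. This applies to systems 1–3 above, for every translation-invariant Gaussian state and every translation-invariant product of Fock states.*

*Proof.* The operator $K^n$ is a combination of products of at most $4n$ ladder operators, and the moduli of the coefficients sum to at most $C^n$. Hence $\psi(K^n)\le C^n\psi\big((N_{\{0\}}+4n)^{2n}\big)\le(C'n)^{2n}$. ∎

## IV. A quench for which the hierarchy is incomplete

In a Gaussian state, the $n$th moment of $p^2+x^{2m}$ grows like $n^{mn}$, up to exponential factors. So (5) just holds for $m=2$ and fails for $m=3$. The next theorem shows that this threshold is a property of the hierarchy itself.

**Theorem 4.** *Consider one mode, with $H=p^2+x^6$, observable $O=x^2$ and initial state $\rho_\beta=(1-e^{-\beta})e^{-\beta N}$. For every $t_0>0$ there is $\beta_0>0$ such that*
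$$\lim_k l_k<\lim_k u_k\qquad\text{for all }\beta\in(0,\beta_0)\text{ and all }\tau>t_0 .$$

We construct a second trajectory. Write $U_t=e^{-itH}$, and let $\sigma$ be multiplication by the sign of $x$. Call a smooth function *flat* if it vanishes at the origin together with all its derivatives. Put
$$\Delta_s(\phi):=\|xU_s\sigma\phi\|^2-\|xU_s\phi\|^2 .$$
The main work, done in Appendix C, is to prove the following.

**Proposition 5.** *For every $t_0>0$ there is $\beta_0>0$ with this property. For all $\beta\in(0,\beta_0)$ and $s>0$, there is an even function $f$ such that $\|e^{\beta N/2}f\|<\infty$, the function $\phi=U_{t_0}f$ is flat,* and $\Delta_s(\phi)\neq0$.

*Proof of Theorem 4.* Take $s=\tau-t_0$. Since $\|e^{\beta N/2}f\|<\infty$, we have $\epsilon|f\rangle\langle f|\le\rho_\beta$ for some $\epsilon>0$. Let $\rho_t=U_t\rho_\beta U_t^\dagger$. Define $\rho'_t=\rho_t$ for $t\le t_0$, and
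$$\rho'_t=\rho_t+\epsilon\,U_{t-t_0}\big(|\sigma\phi\rangle\langle\sigma\phi|-|\phi\rangle\langle\phi|\big)U_{t-t_0}^\dagger\qquad\text{for }t>t_0 .\tag{6}$$
Each $\rho'_t$ is a density matrix.

Because $\phi$ is a flat Schwartz function, $\sigma\phi$ is a Schwartz function too. Elements of $\mathbb W$ are differential operators, so they have equal averages on $\phi$ and $\sigma\phi$. The moments of $\rho'_t$ are thus continuous at $t_0$, and they form a trajectory. At time $\tau$, the averages of $x^2$ in $\rho'_\tau$ and $\rho_\tau$ differ by $\epsilon\Delta_s(\phi)\ne0$. Proposition 1 finishes the proof. ∎

Two remarks are in order.

1. The second trajectory consists of density matrices that commute with parity. The gap therefore survives if we impose that symmetry, or any constraint on equal-time moments that all quantum states satisfy. It also affects any other method that uses only the initial moments, positivity and (4).
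2. The pure state proportional to $f$ has an exponential tail in $N$, and the same proof gives a gap for it at time $t_0+s$. So mixedness is not essential.

## V. Restoring completeness

For each mode, add a Hermitian variable $R$ that commutes with the variables of all other modes and satisfies
$$R(1+N)=(1+N)R=1 .\tag{7}$$
Call the resulting algebra $\mathbb W^R$. The initial state extends to it through $R=(1+N)^{-1}$. Let $l_k^R,u_k^R$ be the values of (3) with $\mathbb W^R$ in place of $\mathbb W$.

**Theorem 6.** *Let $H$ be admissible, of any degree, and let $\psi$ be any translation-invariant state with finite moments. Then $\lim_k l^R_k=\lim_k u^R_k=\langle O\rangle_\tau$ for every Hermitian $O\in\mathbb W$ and every $\tau>0$.*

No growth condition on the moments is needed. In particular, one extra variable closes the gap of Theorem 4. The proof is in Appendix B.

## VI. Conclusion

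We have extended the completeness theory of differential SDP hierarchies to unbounded operators. For translation-invariant Gaussian initial states, it gives converging two-sided bounds on the dynamics of the infinite Bose–Hubbard and φ⁴ lattices, with no cutoff on the boson number. For the sextic oscillator, polynomial moments can fail to determine their own evolution. Resolvent variables remove this obstruction for all admissible Hamiltonians.

Some questions remain. We have not obtained a rate of convergence, and we have not treated anharmonic couplings between different sites of an infinite lattice. Our Gaussian counterexample also needs a high temperature: we do not know whether the unmodified hierarchy is complete for a coherent state in a sextic potential.

## Appendix A: Algebraic moment estimates

Write $f\preceq f'$ if $f'-f$ is a finite sum of squares $\sum_i h_i^\dagger h_i$. A *representation* is an action of $\mathbb W$ on an inner product space, not necessarily complete, such that $\langle v,fv'\rangle=\langle f^\dagger v,v'\rangle$. We use two known facts.

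* **(F1)** A Hermitian element of $\mathbb W$ that is non-negative in every representation is a sum of squares. This holds because the cone of sums of squares in a Weyl algebra is closed in the finest locally convex topology [18, §11.6].
* **(F2)** If non-negative integers $r_j$ sum to $2n$, then $\sum_j r_jz_j^{2n}-2n\prod_j z_j^{r_j}$ is a sum of squares of real commutative polynomials [19].

Let $X_1,\dots,X_s$ list the operators $p_\mu$ and $g_a$ of one site, so that $K=\sum_aX_a^2$. A *word* is a product of these operators and their translates. Words span $\mathbb W$. The *weight* of a linear combination of words is the sum of the moduli of its coefficients.

The span of the $X_a$ is closed under commutators. Hence there is $\gamma\ge1$ with the following property: if $w$ is a one-site word of length $r$, then $[K,w]$ is a combination of words of length $r+1$, of weight at most $\gamma r$.

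For $n\ge1$, set
$$\lambda=4s\gamma n,\qquad L_j=\mathbb T_j(K)+\lambda^2 .$$
The dependence of $L_j$ on $n$ is left implicit. We write $k\sim j$ if $k=j$ or if some term of (1) involves both sites.

**Lemma 7.** *(i) If $w$ is a word of length at most $2n$ supported in $\Lambda\neq\emptyset$, then $w^\dagger w\preceq16^n\sum_{j\in\Lambda}L_j^{2n}$.*

*(ii) There is a constant $C$, independent of $n$, such that*
$$\pm i[H,L_j^{2n}]\preceq Cn\sum_{k\sim j}L_k^{2n}.$$
*The same holds for $H_\Lambda$, with the sum restricted to $k\in\Lambda$.*

*Proof.* By (F1), we may work in a representation. Fix a site and drop its index. Define
$$|v|_r=\langle v,L^rv\rangle^{1/2},\qquad M_r(v)=\max_{|w|=r}\|wv\| ,$$
where $w$ runs over words on that site. Polynomials in $K$ with non-negative coefficients are sums of squares. Therefore $|v|_{r-1}\le\lambda^{-1}|v|_r$ and $|Kv|_{r-2}\le|v|_r$.

Clearly $M_0(v)=|v|_0$ and $M_1(v)\le|v|_1$. Moreover,
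$$M_2(v)^2\le\sum_b\langle X_bv,KX_bv\rangle\le\|Kv\|^2+s\gamma M_1(v)M_2(v),$$
so $M_2(v)\le\|Kv\|+s\gamma M_1(v)$. Apply this to $wv$ with $|w|=r-2$, and commute $K$ through $w$. The result is
$$M_r(v)\le M_{r-2}(Kv)+s\gamma r\,M_{r-1}(v).$$
By induction on $r$,
$$M_r(v)\le2^r|v|_r\qquad\text{for }r\le4n.\tag{A1}$$

A product of sums of squares on different sites is a sum of squares. So, if $w$ has $r_j$ letters on site $j$, (A1) gives $w^\dagger w\preceq16^n\prod_jL_j^{r_j}$. Since $L_j\succeq1$, we may raise one exponent until $\sum_jr_j=2n$. Then (F2) proves (i).

For (ii), let $B$ be a one-site polynomial such that $[K,B]$ is a combination of words of length $\ell\in\{1,2\}$. Then $\operatorname{ad}_K^r(B)$ is a combination of words of length $\ell+r-1$, of weight at most $C_B\gamma^{r-1}r!$. We insert (A1) in the identity
$$[L^n,B]=\sum_{r=1}^n\binom nr\operatorname{ad}_K^r(B)L^{n-r}$$
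and obtain
$$\|[L^n,B]v\|\le4C_Bn\sum_{r\ge1}\Big(\frac{2\gamma n}{\lambda}\Big)^{r-1}|v|_{2n+\ell-2}\le8C_Bn\,|v|_{2n+\ell-2}.\tag{A2}$$

We have $[K,x_\mu]=-2ip_\mu$. If $\deg V=2$, then $[K,p_\mu]$ is also in the span of the $X_a$. So (A2) holds with $\ell=1$ for each variable allowed in $Q$, and with $\ell=2$ for a product of two such variables on one site.

The terms $F(K)$ of $H$ commute with $L_j$. By (A2), each other one-site term $B$ satisfies $\|[L_j^n,B]v\|\le Cn\|L_j^nv\|$. For a two-site term $B_jB'_k$, we use $B_k'^2\preceq CL_k$ and (F2):
$$\|[L_j^n,B_j]B_k'v\|^2\le Cn^2\langle v,L_j^{2n-1}L_kv\rangle\le Cn^2\langle v,(L_j^{2n}+L_k^{2n})v\rangle .$$
Since $\langle v,i[H,L_j^{2n}]v\rangle=2\operatorname{Re}\langle L_j^nv,i[H,L_j^n]v\rangle$, part (ii) follows. ∎

**Lemma 8.** *For each $f$ in $\mathbb W$ or $\mathbb W^R$, there are $n$, $\Lambda$ and $C$ such that $f^\dagger f\preceq C\sum_{j\in\Lambda}L_j^{2n}$ in that algebra.*

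*Proof.* For $\mathbb W$ this follows from Lemma 7(i). For $\mathbb W^R$, consider first one mode. A polynomial in $N=a^\dagger a$ that is non-negative on $[0,\infty)$ is a sum of squares. For $k\ge2$,
$$a^\dagger(1+N)^ka=N^{k+1},\quad a(1+N)^ka^\dagger=(1+N)(2+N)^k,\quad R(1+N)^kR=(1+N)^{k-2}.$$
Each of these is $\preceq2^k(1+N)^{k+1}$. Starting from $1\preceq(1+N)^2$, induction gives $w^\dagger w\preceq C(1+N)^{r+2}$ for every monomial $w$ of degree $r$ in $a,a^\dagger,R$. Multiplying over modes bounds $f^\dagger f$ by a Hermitian $h\in\mathbb W$. Finally $h\preceq1+h^2$, which reduces the claim to the case of $\mathbb W$. ∎

## Appendix B: Proofs of Proposition 1 and Theorems 2 and 6

We treat both algebras together, defining trajectories on $\mathbb W^R$ as in Definition 2. The proof has four steps.

* The feasible points of the SDPs are bounded, and their limits are trajectories.
* Trajectories with controlled moments are given by density matrices that obey the von Neumann equation.
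* There is at most one such trajectory.
* The finite-volume dynamics converge to it.

The first step does not use (5). In the remaining steps we assume (5) when the algebra is $\mathbb W$.

### 1. The limit of the hierarchy

Let $C_0$ be the constant of Lemma 7(ii) times the number of sites $k\sim0$. Fix $n$. Choose a polynomial $\theta$ such that $\theta\ge1$ and $\theta'+C_0n\theta\le-1$ on $[0,\tau]$. A good $C^1$ approximation of $2e^{(C_0n+1)(\tau-t)}$ will do.

A polynomial that is non-negative on $[0,\tau]$ equals $s_0+t(\tau-t)s_1$, with $s_0,s_1$ sums of squares. At high enough levels, $\omega$ is therefore non-negative on its product with any given sum of squares. Take $h=\theta L_0^{2n}$ in (3). Lemma 7(ii) and translation invariance give
$$b(L_0^{2n})+\omega(L_0^{2n})\le\theta(0)\psi(L_0^{2n}).$$
The constraints also fix $b(1)$ and all $\omega(t^r)$. By Lemma 8 and the Cauchy–Schwarz inequality, the value of $b$ or $\omega$ on any fixed monomial is bounded, uniformly over feasible points of high enough level. Hence any sequence of feasible points of growing level has a pointwise convergent subsequence. Its limit $(\omega,b)$ satisfies all the constraints.

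For this limit, the numbers $\omega(t^rf^\dagger f)$ are the moments of a positive measure on $[0,\tau]$. By polarization, $\omega(\theta f)=\int\theta\,d\mu_f$ for a complex measure $\mu_f$ that is linear in $f$. Put $\mathcal Df=i[H,f]$. The last line of (3) says that
$$\int\theta'\,d\mu_f+\int\theta\,d\mu_{\mathcal Df}=\theta(\tau)b(f)-\theta(0)\psi(f)$$
for all polynomials $\theta$.

Choosing $\theta(\tau)=0$ shows that $\mu_f$ has the density $\omega_t(f):=\psi(f)+\mu_{\mathcal Df}([0,t])$. The same is true of $\mathcal Df$. So $\omega_t(f)$ is continuous and satisfies (4). Choosing $\theta=1$ gives $b=\omega_\tau$.

Conversely, a translation-invariant trajectory defines a feasible point at every level, through $\omega(\theta f)=\int\theta(t)\omega_t(f)\,dt$ and $b=\omega_\tau$. Step 4, applied to $\mathbb W^R$, shows that such a trajectory always exists. This proves Proposition 1 for both algebras.

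### 2. From trajectories to density matrices

Call a trajectory *controlled* if
$$\omega_t(L_j^{2n})\le e^{C_0nt}\psi(L_0^{2n})\qquad\text{for all }j,n,t.\tag{B1}$$
Translation-invariant trajectories are controlled, by Lemma 7(ii) and Grönwall's inequality.

Fix a controlled trajectory and a finite $\Lambda$. Under (5), we have $\psi(L_0^{2n})\le(Cn)^{4n}$. Lemma 7(i) then gives, uniformly in $t$,
$$\omega_t(w^\dagger w)\le(Cr)^{2r}\tag{B2}$$
for every monomial $w$ of degree $r\ge1$ in the positions and momenta of $\Lambda$.

Apply the GNS construction to $\omega_t$, restricted to $\Lambda$. We claim that $N_\Lambda$ is essentially self-adjoint on the GNS domain $\mathcal V$.

* For $\mathbb W$, (B2) gives $\|N_\Lambda^kv\|\le C_v^{k+1}(2k)!$ for every $v\in\mathcal V$. A non-negative symmetric operator with a dense set of such vectors is essentially self-adjoint [20, Theorem X.40].
* For $\mathbb W^R$, (7) gives $\langle v,Rv\rangle\ge\|Rv\|^2$. So the closures of the $R$ are commuting positive contractions, and they are injective because their ranges are dense. Their product $T$ maps $\mathcal V$ onto itself. Hence $\mathcal V$ is a core for $T^{-1}$, and therefore for the sum of the inverses of these contractions.

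By Nelson's theorem [9, Theorem 5], essential self-adjointness of $\sum(x^2+p^2)$ implies that the commutation relations integrate to the Weyl relations. By the Stone–von Neumann theorem, we have a multiple of the Schrödinger representation. Tracing out the multiplicity yields a density matrix $\rho_t^\Lambda$ that represents $\omega_t$ on $\Lambda$. In the case of $\mathbb W^R$, (7) forces $R=(1+N)^{-1}$.

Call an operator $Z$ on the Fock space of $\Lambda$ *tame* if $\|wZw'\|_1<\infty$ for all monomials $w,w'$ in positions and momenta. In the case of $\mathbb W$, we also demand $\|wZw'\|_1\le(Cr)^r$, where $r\ge1$ is the total degree. The operators $\rho_t^\Lambda$ are tame, uniformly in $t$. Tameness is preserved by linear combinations, partial traces and multiplication by elements of $\mathbb W$.

*A tame $Z$ with $\operatorname{tr}(Zf)=0$ for all $f$ in the algebra is zero.* For $\mathbb W$, let $Y$ be a real linear combination of positions and momenta. The $r$th derivative of $s\mapsto\operatorname{tr}(Ze^{isY})$ is bounded by $(Cr)^r$. This function is therefore analytic, and its Taylor series at $0$ vanishes. So $Z$ annihilates all Weyl operators, and $Z=0$. For $\mathbb W^R$, the powers of the product of all $R$ converge in norm to the vacuum projector. Multiplying them by ladder operators shows that every Fock matrix element of $Z$ vanishes.

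It follows that the $\rho_t^\Lambda$ are consistent under partial traces, and that $\rho_0^\Lambda$ is the given initial density matrix. The maps $t\mapsto w\rho_t^\Lambda w'$ are also continuous in trace norm: the uniform moment bounds make their ranges precompact, and the statement above identifies the limit points.

Now let $\Lambda'\supset\Lambda$ contain the supports of all the $\Phi_j$ that meet $\Lambda$. Summing over those $j$, we have
$$\rho_t^\Lambda=\rho_0^\Lambda-i\int_0^t\sum_j\operatorname{tr}_{\Lambda'\setminus\Lambda}[\Phi_j,\rho_s^{\Lambda'}]\,ds .\tag{B3}$$
Indeed, the difference of the two sides is tame, and by (4) it annihilates the algebra.

### 3. Uniqueness

Let $D\ge1$ bound the degree of $\Phi_0$. Let $P_j$ project onto the states with at most $M$ bosons in the support of $\Phi_j$, and put $\tilde\Phi_j=P_j\Phi_jP_j$. Then $\|\tilde\Phi_j\|\le CM^{D/2}$.

The difference $\Phi_j-\tilde\Phi_j$ vanishes on states with at most $M-D$ such bosons. It is also bounded relative to the power $D/2$ of their number, uniformly in $M$. By (B1), all moments of that number are bounded uniformly in $j$ and $t$. Hence, for every $n$,
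$$\|(\Phi_j-\tilde\Phi_j)\rho_t^{\Lambda'}\|_1\le C_nM^{-n}.\tag{B4}$$

Take $\Lambda=[-\ell,\ell]^d$, and let $\tilde H$ be the sum of the $\tilde\Phi_j$ supported in $\Lambda$. For a fixed bounded local operator $A$, put $A_s=e^{is\tilde H}Ae^{-is\tilde H}$. By (B3),
$$\frac{d}{dt}\operatorname{tr}\big(\rho_t^\Lambda A_{\tau-t}\big)=-i\sum_j\operatorname{tr}\big([\Phi_j-\tilde\Phi_j,\rho_t^{\Lambda'}]A_{\tau-t}\big)+i{\sum_j}'\operatorname{tr}\big(\rho_t^{\Lambda'}[\tilde\Phi_j,A_{\tau-t}]\big).$$
The primed sum runs over the terms that cross the boundary of $\Lambda$.

For interactions of fixed finite range and norm at most $J$, the Lieb–Robinson bound [21] reads $\|[B,A_s]\|\le C_A\|B\|e^{CJ|s|-\operatorname{dist}(A,B)}$. Together with (B4), it gives
$$\big|\operatorname{tr}(\rho_\tau^\Lambda A)-\psi(A_\tau)\big|\le C\ell^d\Big(C_nM^{-n}+M^{D/2}e^{C\tau M^{D/2}-\ell}\Big).$$
Set $\ell=M^D$ and $n>Dd$, and let $M\to\infty$. The right side tends to zero. The number $\psi(A_\tau)$ does not depend on the trajectory, and the same argument works at every earlier time. So there is at most one controlled trajectory.

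### 4. Existence

The operator $K$ has an eigenbasis of Schwartz functions, since $V$ is a confining polynomial. Hence $\mathcal N=\sum_{j\in\Lambda}L_j^{2n}$ is essentially self-adjoint on Schwartz space. By Lemma 8, the intersection over $n$ of its form domains is Schwartz space.

For large $n$, Lemmas 7 and 8 give $\|H_\Lambda v\|\le C\|\mathcal Nv\|$ and $\pm i[H_\Lambda,\mathcal N]\le C\mathcal N$. Under these conditions, the commutator theorem [22] states that $H_\Lambda$ is essentially self-adjoint, and that its evolution increases the average of $\mathcal N$ by a factor of at most $e^{C|t|}$. So the evolution preserves Schwartz space and keeps all moments finite.

The functionals $\omega_t^\Lambda(f)=\psi(e^{itH_\Lambda}fe^{-itH_\Lambda})$ therefore satisfy (4) with $H_\Lambda$ in place of $H$. Grönwall's inequality for $\sup_j\omega_t^\Lambda(L_j^{2n})$ shows that they obey (B1). By Lemma 8, the functions $t\mapsto\omega_t^\Lambda(f)$ are bounded and equicontinuous as $\Lambda\uparrow\mathbb Z^d$. Every limit point is a controlled trajectory.

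By Step 3 there is only one limit point, and it equals its own translates. Applied to $\mathbb W^R$, this proves that the limit (2) exists without assuming (5). For either algebra, the limit is the only translation-invariant trajectory. Step 1 now gives Theorems 2 and 6. ∎

## Appendix C: Proof of Proposition 5

Here $H=p^2+x^6$, and we write $t$ for $t_0$. Let $X$ and $Y$ be the Hilbert spaces of even functions with norms
$$\|f\|_X=\|e^{\beta N/2}f\|,\qquad\|f\|_Y=\|e^{2\alpha H^{1/3}}f\| ,$$
where $\alpha>0$ will be chosen later. Both embed continuously in Schwartz space. For a polynomial $q$, define
$$\ell_q(f)=\big(q(H)U_tf\big)(0).$$
If $f$ is even and all $\ell_q(f)$ vanish, then $U_tf$ is flat. Its odd derivatives vanish at $0$ by parity, and its even ones by induction on the order.

The plan is as follows.

* We compute the expansion of a Gaussian in the eigenbasis of $H$.
* We show that, on $X$, the functional $\ell_q$ samples $q$ at the energies of certain classical orbits. These orbits start at rest and cross the origin at time $t$. The samples control $q$ everywhere.
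* By duality, we can then prescribe the derivatives of $U_tf$ at the origin, with $f\in X$.
* We use this freedom to approximate a function supported away from the origin with $\Delta_s\ne0$.

### 1. Eigenfunction asymptotics

Let $\varphi_n$, $n\ge0$, be the real normalized even eigenfunctions of $H$, with eigenvalues $E_n=z_n^3$. They are entire, and they decay like $x^{-3/2}e^{-x^4/4}$ in sectors around the real axis [25]. Put $S=\int_0^1\sqrt{1-y^6}\,dy$ and $\langle r\rangle=1+|r|$. The Bohr–Sommerfeld rule [24, Ch. VII] reads
$$Sz_n^2=\pi\big(n+\tfrac14\big)+O(1/n).\tag{C1}$$

**Lemma 9.** *There is $c_0>0$ such that, uniformly for $s$ in any bounded subset of $\mathbb C$,*
$$\varphi_n(0)\int\varphi_n(x)e^{-sx^2}dx=c_0(-1)^nz_n^{-1}e^{-sz_n}\big(1+O(1/z_n)\big).$$

*Proof.* Drop the index $n$, and call the integral $M(s)$.

*The case $s=0$.* With $x=z^{1/2}y$ and $\lambda=z^2$, the eigenvalue equation is $\varphi_{yy}=\lambda^2(y^6-1)\varphi$. Let $\eta$ be the smooth increasing function on $[0,\infty)$ with $\eta\,\eta'^2=y^6-1$ and $\eta(1)=0$. Put $r=\lambda^{2/3}\eta(y)$. The uniform Airy approximation [23, Ch. 11, §3] states that, for $y\ge0$,
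$$\varphi=A\,\eta'^{-1/2}\Big[\operatorname{Ai}(r)+O\big(\lambda^{-1}\langle r\rangle^{-1/4}e^{-\frac23r_+^{3/2}}\big)\Big],$$
where $A$ is a constant and $r_\pm=\max(\pm r,0)$. At $y=0$ we have $\frac23|r|^{3/2}=\lambda S$. So (C1) gives
$$\varphi(0)=c_1(-1)^nA\lambda^{-1/6}\big(1+O(\lambda^{-1})\big).$$

To integrate $\varphi$ and $\varphi^2$, change variables to $\eta$ and integrate by parts, using
$$\int_{-\infty}^r\operatorname{Ai}=\mathbf 1_{r>0}+O(\langle r\rangle^{-3/4}),\qquad\int_r^\infty\operatorname{Ai}^2=\pi^{-1}r_-^{1/2}+O(\langle r\rangle^{-1}).$$
Both remainders decay faster than exponentially as $r\to+\infty$. We obtain
$$\int_0^\infty\varphi\,dy=c_2A\lambda^{-2/3}\big(1+O(\lambda^{-1/2})\big),\qquad\int_0^\infty\varphi^2dy=c_3A^2\lambda^{-1/3}\big(1+O(\lambda^{-1/2})\big),$$
with $c_1,c_2,c_3>0$. Since $\varphi(0)M(0)=\varphi(0)\int_0^\infty\varphi\,dy\big/\int_0^\infty\varphi^2dy$, the claim for $s=0$ follows. Normalization also shows that $|M(0)|\asymp z^{-3/4}$ and $|\varphi(0)|\asymp z^{-1/4}$.

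*General $s$.* We must show that $e^{zs}M(s)=M(0)(1+O(1/z))$ for $|s|\le r_0$, where $r_0\ge1$. Applying $H$ to the Gaussian gives
$$M'''=-z^3M+4s^2M'+2sM .$$
Expand the vector $e^{zs}(M,M'/z,M''/z^2)$ in the basis $(1,w,w^2)$, with $w=-1,e^{\pm i\pi/3}$. Its coefficients $m=(m_0,m_+,m_-)$ sum to $e^{zs}M(s)$. On bounded sets they satisfy
$$m_0'=O(|m|/z),\qquad m_\pm'=z(1+e^{\pm i\pi/3})m_\pm+O(|m|/z).$$

Let $T=10r_0$. On the rectangle $-r_0\le\operatorname{Re}s\le T$, $|\operatorname{Im}s|\le r_0$, define
$$W(s)=|M(0)|+e^{z(5\operatorname{Re}s-T)/4},\qquad\mathcal M=\sup|m|/W .$$
For large $z$, we have $W(s)\le2|M(0)|$ whenever $\operatorname{Re}s\le r_0$. On the right edge, the Cauchy–Schwarz inequality gives $|m|\le Ce^{zT}$.

Integrate the equation for $m_\pm$ horizontally from the right edge, noting that $\operatorname{Re}(1+e^{\pm i\pi/3})=\frac32>\frac54$. Integrate the equation for $m_0$ along the segment from $0$ to $s$. The results are
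$$|m_\pm(s)|\le Ce^{z(5\operatorname{Re}s-T)/4}+Cz^{-2}\mathcal MW(s),\qquad|m_0(s)-m_0(0)|\le Cz^{-1}\mathcal MW(s).$$
Since $m_0(0)=M(0)-m_+(0)-m_-(0)$, we get $\mathcal M\le C+C\mathcal M/z$. So $\mathcal M=O(1)$. For $|s|\le r_0$, the two inequalities now give $m_\pm(s)=O(|M(0)|/z)$ and $m_0(s)=M(0)(1+O(1/z))$. ∎

### 2. A sampling inequality

**Lemma 10.** *Fix $t>0$. For every small enough $\alpha>0$ there is $\beta_0>0$ with the following property. If $\beta\in(0,\beta_0)$, there is $C$ such that, for all polynomials $q$,*
$$\sup_{z\ge0}e^{-\alpha z}|q(z^3)|\le C\,\|\ell_q\|_{X^*}.\tag{C2}$$

*Proof.* Put $G(z)=e^{-\alpha z}q(z^3)$, and normalize $q$ so that $\sup_{z\ge0}|G|=1$. Until $\alpha$ is chosen, all constants are independent of $q$ and of $\alpha\in(0,1]$.

*The function $G$ varies slowly.* Consider $q(z^3)e^{-\alpha(1-i\sqrt3)z}$ in the sector $0\le\arg z\le2\pi/3$. It has modulus at most one on both edges, and it tends to zero at infinity. By the maximum principle it is bounded by one in the sector. The analogous step fails for a quartic potential, where the sector is a half-plane.

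The mirror sector is treated in the same way. Hence $|G(z)|\le e^{\sqrt3\alpha|\operatorname{Im}z|}$ for $|\arg z|\le2\pi/3$, and $|q(z^3)|\le e^{2\alpha|z|}$ everywhere. So $|G|\le e^3$ within distance $1/\alpha$ of $[0,\infty)$. Cauchy's estimates give
$$|G^{(k)}(z)|\le e^3k!\,\alpha^k\qquad(z\ge0).\tag{C3}$$

*Test functions.* For odd integers $k$, put $\zeta_k=2Sk/(3t)$. Choose
$$g(z)=\int\hat g(\xi)e^{i\xi z}d\xi,\qquad\hat g\in C_c^\infty,$$
such that $g(0)=1$ and $g$ vanishes at all other multiples of $4S/(3t)$. A sinc function times a band-limited Schwartz function will do. For $\zeta\ge1$, define
$$f_\zeta(x)=e^{-\alpha x^2}g(x^2-\zeta)=\int\hat g(\xi)e^{-i\xi\zeta}e^{-(\alpha-i\xi)x^2}d\xi.\tag{C4}$$

The error term in Lemma 9 is holomorphic in $s$, so its derivatives are also $O(1/z_n)$. Integrating by parts in $\xi$, we find
$$\varphi_n(0)\langle\varphi_n,f_\zeta\rangle=c_0(-1)^nz_n^{-1}e^{-\alpha z_n}\Big[g(z_n-\zeta)+O\big(z_n^{-1}\langle z_n-\zeta\rangle^{-3}\big)\Big].$$

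Let $\bar z_n=\sqrt{\pi(n+\frac14)/S}$. By (C1), $z_n-\bar z_n=O(z_n^{-3})$ and $z_n^3-\bar z_n^3=O(1/z_n)$. A unit interval around $j$ contains $O(j)$ of the points $z_n$, and
$$\sum_{j\ge1}j^{-1}\langle j-\zeta\rangle^{-3}=O(1/\zeta).\tag{C5}$$
Expanding in the eigenbasis and using (C3), we therefore get
$$\ell_q(f_\zeta)=c_0\sum_n(-1)^n\bar z_n^{-1}G(\bar z_n)\,g(\bar z_n-\zeta)\,e^{-it\bar z_n^3}+O(1/\zeta).\tag{C6}$$

*Poisson summation.* Let $h$ be smooth and supported in $[j-1,j+1]$, with $j\ge4$. Poisson's formula and the substitution $n=Sz^2/\pi-\frac14$ give
$$\sum_n(-1)^n\bar z_n^{-1}h(\bar z_n)e^{-it\bar z_n^3}=\frac{2S}{\pi}\sum_{k\text{ odd}}e^{-i\pi k/4}\int h(z)e^{i(Skz^2-tz^3)}dz .$$
The phase has derivative $3tz(\zeta_k-z)$.

If $|\zeta_k-j|>2$, two integrations by parts bound the integral by $Cj^{-2}|\zeta_k-j|^{-2}\|h\|_{C^2}$. Only a bounded number of indices $k$ remain. For these, we apply the stationary phase theorem [26, Theorem 7.7.5] with large parameter $j$. The second derivative of the phase at $\zeta_k$ is $-3t\zeta_k$. Thus the sum equals
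$$\sum_{k>0\text{ odd}}w_kh(\zeta_k)+O\big(j^{-1}\|h\|_{C^2}\big),\qquad|w_k|=c\,\zeta_k^{-1/2},$$
where $c>0$ and the numbers $w_k$ do not depend on $h$ or $j$.

Split $G(z)g(z-\zeta)$ by a partition of unity into pieces supported in the intervals $[j-1,j+1]$. By (C3), their $C^2$ norms are $O(\langle j-\zeta\rangle^{-3})$. The pieces with $j<4$ contribute $O(\zeta^{-3})$. Now take $\zeta=\zeta_k$. Using (C5), (C6) and the zeros of $g$, we arrive at
$$|\ell_q(f_{\zeta_k})|=c_0c\,\zeta_k^{-1/2}|G(\zeta_k)|+O(1/\zeta_k).$$

*Choice of $\alpha$.* There is an odd $k_0>0$, independent of $\alpha$ and $q$, such that for all odd $k\ge k_0$,
$$|G(\zeta_k)|\le C\zeta_k^{1/2}|\ell_q(f_{\zeta_k})|+\tfrac14 .$$
Every $z\ge0$ lies within distance $\zeta_{k_0}$ of one of these points. Take $\alpha$ so small that $e^3\alpha\zeta_{k_0}\le\frac14$. Then (C3) yields
$$\tfrac12\le C\sup_{k\ge k_0}\zeta_k^{1/2}|\ell_q(f_{\zeta_k})| .\tag{C7}$$

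*Choice of $\beta_0$.* Up to a holomorphic scalar factor, $e^{-sx^2}$ equals $\exp(\frac12\mu a^{\dagger2})|0\rangle$, with $\mu=(1-2s)/(1+2s)$. The operator $e^{\beta N/2}$ replaces $\mu$ by $e^\beta\mu$. So $s\mapsto e^{-sx^2}$ is a holomorphic map into $X$ on the region $|\mu|<e^{-\beta}$.

For $\beta$ below some $\beta_0>0$, this region contains the compact set $\alpha-i\operatorname{supp}\hat g$. One integration by parts in (C4) then gives $\|f_\zeta\|_X\le C/\zeta$. Inserting this in (C7) proves (C2). ∎

### 3. Bump functions

A *bump* is an even function $\phi$, with compact support in $\mathbb R\setminus\{0\}$, such that $\sup|\phi^{(j)}|\le C^{j+1}j!^{5/4}$ for all $j$. Compactly supported mollifiers with these bounds exist, because $5/4>1$.

**Lemma 11.** *For small enough $\alpha$ and every $\beta>0$, the space $Y$ contains all bumps, and $X\cap Y$ is dense in $Y$.*

*Proof.* We use the inequality $\|\mathbf 1_{H>E}f\|\le E^{-k}\|H^kf\|$. For a bump, Leibniz's rule gives $\|H^k\phi\|\le C^kk^{5k/2}$. Optimizing over $k$ gives $\|\mathbf 1_{H>E}\phi\|\le Ce^{-cE^{2/5}}$. Since $\frac25>\frac13$, we have $\phi\in Y$.

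Next consider the coherent states $v_\xi(x)=e^{i\xi x-x^2/2}$. On states with at most $6k$ bosons, $x$ and $p$ have norm $O(\sqrt k)$. Hence
$$\|H^kv_\xi\|=\big\|\big((p+\xi)^2+x^6\big)^kv_0\big\|\le\big(C(\xi^2+k^3)\big)^k .$$
Taking $k$ to be a small multiple of $z$, we get $\|\mathbf 1_{H>z^3}v_\xi\|\le Ce^{-cz}$ for $z\ge C|\xi|^{2/3}$. For $\alpha\le c/4$, it follows that
$$\|e^{2\alpha H^{1/3}}v_\xi\|\le Ce^{C|\xi|^{2/3}}.$$

The function $e^{x^2/2}\varphi_n$ is holomorphic and rapidly decaying in the strip $|\operatorname{Im}x|\le1$. So $\varphi_n=\int A(\xi)v_\xi\,d\xi$, with $A$ even and $|A(\xi)|\le Ce^{-|\xi|}$. The integrals over $[-r,r]$ belong to $X\cap Y$, and they converge to $\varphi_n$ in $Y$ as $r\to\infty$. The $\varphi_n$ span a dense subspace of $Y$. ∎

Let $\mathcal Q$ be the space of even functions with finite norm $\|H^{1/2}\phi\|$. Let $\mathcal Q_0$ be the closed subspace where $\phi(0)=0$. Bumps are dense in $\mathcal Q_0$, by mollification. The map $\sigma$ is an isometry from $\mathcal Q_0$ onto the odd functions of finite energy. In particular, $\Delta_s$ is continuous on $\mathcal Q_0$.

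**Lemma 12.** *For every $s>0$ there is a bump $\phi$ with $\Delta_s(\phi)\ne0$.*

*Proof.* Suppose not. Then $\Delta_s=0$ on $\mathcal Q_0$. On even square-integrable functions, consider the self-adjoint operators
$$B=U_s^\dagger x^2U_s,\qquad B'=\sigma U_s^\dagger x^2U_s\sigma .$$
Their quadratic forms agree on $\mathcal Q_0$.

The space $\mathcal Q_0$ is a form core for $B'$, because $U_s\sigma\mathcal Q_0$ consists of all odd functions of finite energy. Similarly, $\mathcal Q$ is a form core for $B$. To see that $\mathcal Q_0$ is one too, take an even $\chi\in C_c^\infty$ with $\chi(0)=1$, and put $\chi_\delta(x)=\chi(x/\delta)$. Then $\|\chi_\delta\|\to0$ as $\delta\to0$. By Hölder's inequality and $x^6\le H$,
$$\|xU_s\chi_\delta\|\le\|H^{1/2}\chi_\delta\|^{1/3}\|\chi_\delta\|^{2/3}=O(\delta^{1/6}).$$
So each $\phi\in\mathcal Q$ is the limit of $\phi-\phi(0)\chi_\delta\in\mathcal Q_0$ in the form norm of $B$.

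Therefore $B=B'$. Comparing spectral measures gives $|U_s\phi|=|U_s\sigma\phi|$ almost everywhere, for all even $\phi$. For $\phi\in\mathcal Q_0$ both sides are continuous, and the right side vanishes at the origin. So the functional $\phi\mapsto(U_s\phi)(0)$ on $\mathcal Q$ is a multiple of $\phi\mapsto\phi(0)$.

Since $\varphi_n(0)\ne0$, the number $e^{-isE_n}$ does not depend on $n$. The second differences of $E_n$ thus lie in $(2\pi/s)\mathbb Z$. By (C1) they tend to zero, so they eventually vanish. This makes $E_n$ eventually linear in $n$, contradicting $E_n\asymp n^{3/2}$. ∎

### 4. End of the proof

Fix $\alpha$ small enough for Lemmas 10 and 11, and let $\beta<\beta_0$. For $h\in Y$, the eigenfunction expansion and (C2) give
$$|\ell_q(h)|\le\sum_n|q(z_n^3)|\,|\varphi_n(0)|\,|\langle\varphi_n,h\rangle|\le C\|\ell_q\|_{X^*}\|h\|_Y .$$
So $\ell_q|_X\mapsto\ell_q(h)$ is a well-defined bounded functional on a subspace of $X^*$. Since $X$ is a Hilbert space, there is $Jh\in X$ such that
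$$\ell_q(Jh)=\ell_q(h)\ \text{ for all }q,\qquad\|Jh\|_X\le C\|h\|_Y .$$

Given $s>0$, take a bump $\phi$ as in Lemma 12, and put $h=U_{-t}\phi$. Then $h\in Y$, and $\ell_q(h)=0$ for all $q$ because $\phi$ vanishes near the origin. By Lemma 11, there are $h_k\in X\cap Y$ converging to $h$ in $Y$. Define
$$f_k=h_k-J(h_k-h)\in X .$$
We have $\ell_q(f_k)=\ell_q(h)=0$ for all $q$, so $U_tf_k$ is flat. Both $X$ and $Y$ embed continuously in $\mathcal Q$, so $U_tf_k\to\phi$ in $\mathcal Q_0$. Hence $\Delta_s(U_tf_k)\ne0$ for large $k$. Any such $f_k$ proves Proposition 5. ∎
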